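# Ordering Known Rules over $d$ Fields: Tight Polylogarithmic Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule-based text mining systems often settle conflicts between rules by arranging them in a decision list. The MAXDL problem asks for the ordering of $n$ given rules that annotates the most training instances correctly. For arbitrary rules it cannot be approximated within $n^{1-\epsilon}$ unless P = NP. We determine its approximability when the rules test a common set of $d$ fields, each by a prefix or a range, and the number of annotations is unrestricted. Left and right context patterns are the case $d=2$. For every fixed $d$, we give a polynomial-time $O(\log^{d-1} n)$-approximation, which is exact for $d=1$. Our main result is that the exponent is optimal. For every fixed $d\ge2$ and $0<\epsilon<1$, no polynomial-time algorithm achieves a factor of $(\log n)^{d-1-\epsilon}$, unless NP has randomized quasi-polynomial-time algorithms.

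## 1 Introduction

Many rules used in text mining have a simple form. An entity annotator may look at the words before a position and the words after it. A tagger may also look at the ending of the current word, and a classifier may compare a few numeric attributes with thresholds. In each case an instance has a few *fields*, and a rule tests a prefix or a range of each field.

Several rules may cover one instance and disagree about it. A *decision list* (Rivest, 1987) orders the rules and lets the first covering rule decide. Chakaravarthy et al. (2008) separated the task of ordering rules from that of writing them, and called the former MAXDL. They proved that it is NP-hard to approximate within $n^{1-\epsilon}$. They also gave a greedy algorithm that does at least as well as a random ordering does on average. Related ordering problems are hard for lexicographic strategies (Schmitt and Martignon, 2006) and for sleeping experts (Kleinberg et al., 2010).

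The hardness proof for MAXDL lets a rule cover an arbitrary set of instances. It leaves open how well rules of the simple form above can be ordered. The greedy guarantee does not settle this, since it can be $\Omega(n/\log n)$ times smaller than the optimum even with one field (§4).

In this paper, we answer the question for every fixed number of fields $d$, with the number of annotations unrestricted.

- One field can be handled exactly, and $d$ fields within a factor of $O(\log^{d-1}n)$, in polynomial time.
- For $d\ge2$ and $0<\epsilon<1$, a factor of $(\log n)^{d-1-\epsilon}$ is not achievable in polynomial time, unless NP has randomized quasi-polynomial-time algorithms. This holds even for prefix rules.

Under that assumption, every positive integer power of $\log n$ is the approximation threshold, up to $o(1)$ in the exponent, of ordering rules over some number of fields. The first power is familiar from set cover (Feige, 1998), and the second from the group Steiner problem on trees (Garg et al., 2000; Halperin and Krauthgamer, 2003). We know of no earlier natural problem for which a higher power has been shown to be the threshold.

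Geometrically, the task is to stack labelled boxes over labelled points. Packing problems for boxes and points have been studied (Agarwal et al., 1998; Ene et al., 2012), but we are not aware of an earlier super-constant lower bound for this ordering problem in any fixed dimension.

Our proofs use several known ideas. Boxes that trade prefix length in one field against another appear in the lower bounds of Pach and Tardos (2010) and Pătraşcu (2011). Obtaining polylogarithmic hardness by recursive composition follows Halperin and Krauthgamer (2003). Our hybrid argument over tables with overlapping arguments is in the spirit of Nisan and Wigderson (1994), and functions that ignore one argument are a standard tool in multiparty communication (Babai et al., 1992). The algorithm groups boxes by scale, as Agarwal et al. (1998) do. The main new step is to write a graph into the fields so that no ordering can exploit the information that different rules share.

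We define the problem (§2), prove the lower bound (§3), present the algorithms (§4) and conclude (§5). The appendix treats rules that read a bounded number of tokens.

## 2 $d$-MAXDL Problem Definition and Notations

**$d$-MAXDL Problem:** We are given $m$ instances and $n$ rules. An instance is a tuple $t=(t_1,\dots,t_d)$ together with an *actual annotation* $A(t)$. Each field takes values in a totally ordered set, and instances may be repeated. A rule consists of intervals $I_1,\dots,I_d$ and a *predicted annotation*. It *covers* $t$ if $t_j\in I_j$ for every $j$.

A decision list $L$ is an ordering of the rules. The first rule of $L$ that covers $t$ *fires* on $t$. The instance is *happy* if that rule exists and predicts $A(t)$. The goal is to maximize the size of the set $\mathrm{Happy}(L)$ of happy instances.

**Prefix Rules:** Suppose the fields are strings. A *prefix rule* specifies a prefix for each field. Strings with a given prefix form an interval in lexicographic order, so this is a special case. For example, "preceded by *said Mr.* and followed by *of*" is a prefix rule over two fields, the left context (read backwards) and the right context.

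**Notations:** OPT denotes the optimum, and a $\rho$-approximation makes at least $\mathrm{OPT}/\rho$ instances happy. We write $\mathtt{Inst}^+_R$ for the instances that $R$ covers and predicts correctly. A *partial list* is an ordering of some of the rules. Appending the remaining rules keeps its happy instances happy.

We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2. The independence number of a graph $G$ is $\mathrm{is}(G)$, and $a\sim b$ denotes adjacency. Quasi-polynomial time means time $2^{(\log s)^{O(1)}}$ on inputs of size $s$.

## 3 Inapproximability

**Theorem 1** *Fix $d\ge2$ and $0<\epsilon<1$. Unless every problem in NP has a bounded-error randomized quasi-polynomial-time algorithm, no polynomial-time algorithm approximates $d$-MAXDL within $(\log(n+m))^{d-1-\epsilon}$. This holds even for prefix rules over binary strings.*

The number of annotations grows in our reduction. This is unavoidable: with $k$ annotations, putting all rules of the best annotation first is a $k$-approximation.

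We reduce from independent set in graphs of bounded degree, using the following result.

**Fact (Trevisan, 2001)** *For every $\delta>0$ and every sufficiently large constant $\Delta$, the following task is NP-hard under randomized polynomial-time reductions. Given a graph $G$ of maximum degree at most $\Delta$, output a number between $\mathrm{is}(G)/\Delta^{1-\delta}$ and $\mathrm{is}(G)$.*

Let $K\ge2$ be a constant and put $r=K^{d-1}$. Let $G=(V,E)$ have $N$ vertices and maximum degree at most $r-1$. Isolated vertices can be counted separately, so we assume there are none. We also assume that $N$ is large in terms of $d$ and $K$. Put
$$\beta=\mathrm{is}(G)/N,\qquad\text{so that}\quad \beta\ge 1/r .$$

We first define a game with $r^H$ players whose value is about $\beta^H$ (§3.1). We then write the game into $d$ strings of roughly $K^H$ tokens each (§3.2), and show that the value is preserved (§3.3, §3.4). The exponent $d-1$ comes from the identity $r^H=(K^H)^{d-1}$.

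### 3.1 A Bidding Game on a Tree

Take the complete $r$-ary tree of height $H$. It has $\nu\le2r^H$ non-root nodes. A *question* $u$ assigns a vertex $u_v\in V$ to each non-root node $v$. The *path* of a leaf consists of its non-root ancestors, including the leaf itself. The leaves are the players. In a *strategy*, each leaf $p$ makes a real bid $\pi_p$ that depends only on the vertices assigned to its path.

The *planted distribution* produces a target leaf and a question as follows.

1. The target $p$ is a uniform leaf.
2. Each node $v$ on the path of $p$ receives an independent uniform vertex $u_v$.
3. Each sibling of such a node $v$ receives an independent uniform neighbor of $u_v$.
4. All other nodes receive independent uniform vertices.

The players *win* if the target bids strictly more than every other leaf. The pair $(p,u)$ has probability $N^{-\nu}\omega(p,u)$, where
$$\omega(p,u)=r^{-H}\prod_{v\text{ on the path of }p}\ \ \prod_{v'\text{ sibling of }v}\frac{N\cdot\mathbf 1[u_{v'}\sim u_v]}{\deg u_v}.$$
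Thus the winning probability is the expectation, over a *uniform* question, of the payoff
$$F(u,\pi)=\sum_p\omega(p,u)\,\mathbf 1[\pi_p>\pi_q\text{ for all }q\ne p].$$
Put $B=N^{rH}$. Then $0\le F\le\sum_p\omega(p,u)\le B$.

We begin with one level of the tree, allowing random bids.

**Lemma 1** *For $i\in[r]$ and $a\in V$, let $P_{i,a}$ be a finitely supported distribution on $\mathbb R$, and put $\tau_{i,a}(z)=P_{i,a}([z,\infty))$. Choose $J\in[r]$ and $a_J\in V$ uniformly and independently. For $i\ne J$, let the $a_i$ be independent uniform neighbors of $a_J$. Draw each $Z_i$ independently from $P_{i,a_i}$. Then, for every $\theta$,*
$$\Pr[Z_J\ge\theta\text{ and }Z_J>Z_i\text{ for all }i\ne J]\le9\beta\Big(1-\prod_{i}\big(1-\mathbb E_{a\in V}\,\tau_{i,a}(\theta)\big)\Big).$$

*Proof:* Let $S=\sum_i\mathbb E_a\tau_{i,a}(\theta)$. The left side is at most $\Pr[Z_J\ge\theta]=S/r\le\beta S$.

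We next show that it is also at most $2e\beta$. Let $P_a=\frac1r\sum_iP_{i,a}$ and $\tau_a=\frac1r\sum_i\tau_{i,a}$. Condition on $J$, on $a_J=a$ and on $Z_J=z$. The probability that all other bids are below $z$ is
$$\prod_{i\ne J}\Big(1-\frac1{\deg a}\sum_{b\sim a}\tau_{i,b}(z)\Big)\le e\cdot\exp\Big(-\frac r{\deg a}\sum_{b\sim a}\tau_b(z)\Big)\le e\prod_{b\sim a}\Big(1-\frac{\tau_b(z)}2\Big).$$
The factor $e$ pays for including the term $i=J$. The last step uses $\deg a\le r$ and $e^{-x}\le1-x/2$ on $[0,1]$. Given only $a_J=a$, the bid $Z_J$ has law $P_a$. So the left side of the lemma is at most
$$\frac eN\sum_a\mathbb E\prod_{b\sim a}\Big(1-\frac{\tau_b(Y_a)}2\Big),\tag{1}$$
where $Y_a$ has law $P_a$.

Now let the $Y_a$ be independent, and activate each vertex independently with probability $1/2$. Select an active vertex $a$ if $Y_a>Y_b$ for all its active neighbors $b$. The selected vertices form an independent set, whose expected size is half the sum in (1). Hence (1) is at most $2e\beta$.

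The left side of the lemma is therefore at most $2e\beta\min(1,S)$. The bracket on the right is at least $1-e^{-S}\ge(1-1/e)\min(1,S)$. Finally, $2e/(1-1/e)<9$. □

The threshold $\theta$ allows this bound to be applied at every level in turn.

**Lemma 2** *For every height $H\ge0$, every strategy and every $\theta$,*
$$\Pr_{\rm planted}[\text{the players win with a bid}\ge\theta]\le(9\beta)^H\Pr_{\rm uniform}[\text{some bid is}\ge\theta].$$
*In particular, no strategy wins with probability more than $(9\beta)^H$.*

*Proof:* We use induction on $H$. For $H=0$ there is one constant bid, and the two sides are equal.

Let $H\ge1$. Fixing the vertex $a$ at the $i$-th child of the root gives a strategy of height $H-1$ in its subtree. Let $P_{i,a}$ be the law of its largest bid under a uniform question.

In the planted distribution, condition on the child $J$ above the target and on the vertices $a_1,\dots,a_r$ at the children of the root. The subtrees are now independent. Subtree $J$ is planted and the others are uniform. The conditional probability of winning with a bid at least $\theta$ is
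$$\mathbb E\big[\mathbf 1[\text{the target wins in subtree }J]\cdot g(\text{its bid})\big],\qquad g(z)=\mathbf 1[z\ge\theta]\prod_{i\ne J}\big(1-\tau_{i,a_i}(z)\big).$$
The function $g$ is nonnegative and nondecreasing. On the finite set of possible bids, it is therefore a nonnegative combination of functions $\mathbf 1[z\ge\theta']$. By induction, the expectation is at most $(9\beta)^{H-1}\mathbb E\,g(Z_J)$, where $Z_J$ has law $P_{J,a_J}$.

Average over $J$ and the $a_i$, and apply Lemma 1. The bracket in that lemma is exactly the probability that some bid is at least $\theta$ under a uniform question. □

### 3.2 From the Game to Prefix Rules

A rule that reads a token must also read all earlier tokens in that field. We therefore cannot show a vertex only to the leaves below a given node. Instead, we make the vertex a random function of $d$ tokens, placed so that every other leaf misses at least one of them.

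**Layout:** Let $H\ge1$. Index the children of every internal node by the set
$$\mathcal C=\{c\in\mathbb Z^d: c_1,\dots,c_{d-1}\in[K],\ c_1+\dots+c_d=dK\}\subseteq[dK]^d .$$
It has $r$ elements. For distinct $c,c'\in\mathcal C$, some coordinate satisfies $c'_j<c_j$.

A *block* of height 0 is empty. A block of height $k+1$ is a sequence of $dK$ *pairs*. Each pair is a *token* of $\ell_k$ bits followed by a block of height $k$. Writing $\Lambda_k$ for the number of bits in a block of height $k$, we set
$$\lambda=\lceil20\log B\rceil,\qquad\Lambda_0=0,\qquad\ell_k=2d\Lambda_k+\lambda,\qquad\Lambda_{k+1}=dK(\ell_k+\Lambda_k).$$
Since $2d+2\le3d$, induction gives $\Lambda_k\le\lambda(3d^2K)^k$. Every field is a block of height $H$. Let $X=(\{0,1\}^{\Lambda_H})^d$ be the set of all ways to fill the fields.

Each node of height $k$ owns a block of height $k$ in every field. The root owns the whole field. In field $j$, the child with index $c$ owns the block in the $c_j$-th pair of its parent's block. The token of that pair is its *key token* in field $j$. The $d$ key tokens of a node form its *key*. In each field, a leaf *sees* the prefix that ends with its own key token. These $d$ prefixes are its *view*.

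**Lemma 3** *Let $v$ be a non-root node, and count a leaf as lying below itself.*

*(a) In each field, every leaf below $v$ sees all tokens up to and including the key token of $v$, and none after the block of $v$.*

*(b) Every leaf not below $v$ fails to see some key token of $v$.*

*(c) The key of every other non-root node omits some key token of $v$.*

*Proof:* Part (a) holds because the blocks are nested.

For (b), let the branches to $v$ and to the leaf separate at children with indices $c$ and $c'$, respectively. Choose $j$ with $c'_j<c_j$. In field $j$, the view of the leaf ends within pair $c'_j$ of the common ancestor's block. The key token of $v$ lies within the later pair $c_j$.

For (c), the position of a key token in field $j$ determines the depth of the node and the $j$-th coordinates of all indices leading to it. So the $d$ positions determine the node. □

**Tables:** For each non-root node $v$, choose an independent uniformly random function $\phi_v$ from the possible values of its key to $V$. Each $x\in X$ then defines a question $\Phi(x)$, whose entry at $v$ is $\phi_v$ applied to the key of $v$ in $x$.

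**The Input $\mathcal I$:** Put $D=(r!)^{rH}$, so that $D\omega$ is integer valued.

- The annotations are the leaves.
- For every leaf $p$ and every possible value of its view, there is a rule with these $d$ prefixes that predicts $p$.
- For every $x\in X$ and leaf $p$, there are $D\,\omega(p,\Phi(x))$ instances with fields $x$ and actual annotation $p$.

Every instance is covered by exactly one rule of each leaf. The number of rules does not depend on the tables. We have $n\le r^H|X|$ and $m\le DB|X|$, and so
$$\log(n+m)\le C\,H\,(3d^2K)^H\log N\tag{2}$$
for a constant $C=C(d,K)$. The input can be built in time polynomial in $DB|X|$.

### 3.3 Random Tables

The next lemma compares a vertex read from a random table with a fresh random vertex. In it, $\sigma$ stands for the joint response of the leaves that see the whole key $s$. The tuple $e$ stands for everything else that affects the payoff.

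**Lemma 4** *Let $\mathcal S$ and $\mathcal E$ be nonempty finite sets, let $f:V\times\mathcal S\times\mathcal E^d\to[0,B]$, and let $\eta>0$. Put $T=\lceil(B/\eta)^2\ln(2|\mathcal S|)\rceil$, and let $M\ge dT(B/\eta)^2\ln|\mathcal E|$ be a positive integer. With probability at least $1-\exp(-\eta^2M^d/B^2)$, a uniformly random $\phi:[M]^d\to V$ has the following property.*

*Let $y$ be any finitely supported random variable, independent of a uniform $s\in[M]^d$. Let $e(s,y)\in\mathcal E^d$ be any map whose $j$-th component does not depend on $s_j$, for each $j$. Then*
$$\mathbb E_s\max_{\sigma\in\mathcal S}\mathbb E_y\,f(\phi(s),\sigma,e(s,y))\le\mathbb E_s\,\mathbb E_{a\in V}\max_{\sigma\in\mathcal S}\mathbb E_y\,f(a,\sigma,e(s,y))+2\eta .$$

*Proof:* Call a map $[M]^d\to\mathcal E^d$ *admissible* if, for each $j$, its $j$-th component does not depend on $s_j$. There are $|\mathcal E|^{dM^{d-1}}$ such maps. For a tuple $\mathbf e=(e^1,\dots,e^T)$ of them, define
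$$g_{\mathbf e}(s,a)=\max_\sigma\frac1T\sum_{i=1}^Tf(a,\sigma,e^i(s))\in[0,B].$$
The $M^d$ entries of $\phi$ are independent. By Hoeffding's inequality, for fixed $\mathbf e$ the bound
$$\mathbb E_s\,g_{\mathbf e}(s,\phi(s))\le\mathbb E_s\mathbb E_a\,g_{\mathbf e}(s,a)+\eta\tag{3}$$
fails with probability at most $\exp(-2\eta^2M^d/B^2)$. The number of tuples is
$$\exp(dTM^{d-1}\ln|\mathcal E|)\le\exp(\eta^2M^d/B^2).$$
So, with the stated probability, (3) holds for all tuples.

Fix such a $\phi$, and let $y$ and $e$ be given. Draw independent copies $y_1,\dots,y_T$ of $y$, and put $e^i=e(\cdot,y_i)$. For all $s$ and $a$,
$$\max_\sigma\mathbb E_yf(a,\sigma,e(s,y))\le\mathbb E_{\mathbf e}\,g_{\mathbf e}(s,a)\le\max_\sigma\mathbb E_yf(a,\sigma,e(s,y))+B\sqrt{\frac{\ln|\mathcal S|}{2T}} .$$
The first inequality is Jensen's. The second is the standard bound on the expected maximum of $|\mathcal S|$ centered averages of $T$ independent $[0,B]$-valued terms. The last term is at most $\eta$. Now average (3) over $\mathbf e$, and apply the first inequality on its left and the second on its right. □

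### 3.4 The Value of the Input

**Lemma 5** *There is $N_0=N_0(d,K)$ such that, for all $N\ge N_0$ and $H\ge1$, with probability at least $0.99$ over the tables,*
$$\tfrac12\beta^H\le\frac{\mathrm{OPT}(\mathcal I)}{D|X|}\le2(9\beta)^H .$$

*Proof:* Put $\eta=r^{-2H}/8$. By (2), we can choose $N_0$ so that, for every $H\ge1$, each of $d$, $r^H$, $\nu$, $1/\eta$, $\ln N$ and $\ln n$ is at most $B$. Every token has at least $B^{20}$ possible values.

*Lower bound.* Let $U$ be a maximum independent set. By Lemma 3(a), the view of a leaf determines the entries of $\Phi(x)$ on its path. Call a rule *good* if all these entries lie in $U$, and put the good rules first.

Suppose that $\omega(p,\Phi(x))>0$ and that the rule of $p$ covering $x$ is good. The path of any other leaf contains a sibling of a node on the path of $p$. The vertex at that sibling has a neighbor in $U$, so it lies outside $U$. Thus no other rule covering $x$ is good. It follows that $\mathrm{OPT}/(D|X|)\ge W$, where
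$$W=\mathbb E_{x\in X}\sum_p\omega(p,\Phi(x))\,\mathbf 1[\Phi(x)_v\in U\text{ for all }v\text{ on the path of }p].$$

For fixed $x$, the question $\Phi(x)$ is uniform over the choice of tables. Hence $\mathbb E\,W=\beta^H$. Changing one entry of a table with $M^d$ entries changes $W$ by at most $B/M^d$. The squares of these bounds, over all entries of all tables, sum to at most $\nu B^2/B^{20}\le B^{-17}$. By McDiarmid's inequality, $W\ge\beta^H-\eta\ge\beta^H/2$, except with probability at most $\exp(-B^{15})$.

*Upper bound.* List the non-root nodes as $v_1,\dots,v_\nu$, with ancestors before descendants. For $0\le i\le\nu$, define a game $\Gamma_i$ as follows.

- A point $x\in X$ is drawn uniformly.
- The nodes $v_1,\dots,v_i$ receive *fresh* vertices, which are uniform and independent of each other and of $x$.
- Every other node $v$ receives $\Phi(x)_v$.
- Each leaf makes a bid in $[n]$ that depends on its view of $x$ and on the fresh vertices on its path.

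The payoff is $F$. Let $\gamma_i$ be the largest possible expected payoff.

A decision list $L$ gives a strategy in $\Gamma_0$, in which its $k$-th rule bids $n+1-k$. The expected payoff is $|\mathrm{Happy}(L)|/(D|X|)$. So $\mathrm{OPT}/(D|X|)\le\gamma_0$. In $\Gamma_\nu$, fixing $x$ leaves a strategy for the game of §3.1. So $\gamma_\nu\le(9\beta)^H$ by Lemma 2.

**Claim:** For each $i\ge1$, we have $\gamma_{i-1}\le\gamma_i+2\eta$, except with probability at most $\exp(-B^{15})$.

*Proof of Claim:* Let $v=v_i$ have height $k$. Put $M=2^{\ell_k}$ and $\Xi=2^{d\Lambda_k}$. Split the randomness of $\Gamma_{i-1}$ into three independent parts:

- $s\in[M]^d$, the key of $v$;
- $z$, the tokens before the key tokens of $v$, together with the fresh vertices at its proper ancestors;
- $y$, everything else, including the contents $\xi\in[\Xi]$ of the $d$ blocks of $v$.

All leaves below $v$ know $s$ and $z$. Neither $v$ nor any descendant has a fresh vertex yet. So, by Lemma 3(a), each of these leaves otherwise knows only a part of $\xi$. Let $\mathcal S$ be the set of ways to give each of them a function from its part of $\xi$ to $[n]$. Their joint strategy is exactly a choice of $\sigma\in\mathcal S$ for each $(s,z)$. We have
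$$\ln|\mathcal S|\le r^H\,\Xi\ln n\le\Xi B^2 .$$

The payoff is determined by the vertex $a$ at $v$, by $\sigma$, and by the following items: $\xi$, the vertex at each other node, and the bid of each leaf not below $v$. By Lemma 3(b) and (c), each item ignores some coordinate $s_j$. The index $j$ can be chosen from the layout alone. Collect the items with index $j$ into $e_j$. After padding, each $e_j$ lies in $\mathcal E=[\Xi]\times V^\nu\times[n]^{r^H}$, and $\ln|\mathcal E|\le\Xi B^3$.

The payoff is now a function $f(a,\sigma,e)$, and this function depends on neither the tables nor the strategy. In Lemma 4 we have $T\le\Xi B^7$, so
$$dT(B/\eta)^2\ln|\mathcal E|\le\Xi^2B^{15}\le\Xi^2\,2^\lambda=M .$$
Thus $\phi_v$ has the property in Lemma 4, except with probability at most $\exp(-B^{15})$.

Assume that it does, and take an optimal strategy for $\Gamma_{i-1}$. For each fixed $z$, this strategy and the other tables define a map $e^z(s,y)$ of the kind allowed in Lemma 4. Therefore
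$$\gamma_{i-1}\le\mathbb E_{z,s}\max_\sigma\mathbb E_y f(\phi_v(s),\sigma,e^z(s,y))\le\mathbb E_{z,s,a}\max_\sigma\mathbb E_yf(a,\sigma,e^z(s,y))+2\eta .$$
The last expectation is achievable in $\Gamma_i$. There, all leaves below $v$ know $z$, $s$ and the fresh vertex $a$, so they can play a maximizing $\sigma$. The other leaves keep their strategies. □

Summing the claim over $i$ gives
$$\gamma_0\le(9\beta)^H+2\eta\nu\le(9\beta)^H+r^{-H}/2\le2(9\beta)^H .$$
The total failure probability is at most $(\nu+1)\exp(-B^{15})<0.01$. □

### 3.5 Proof of Theorem 1

Put $\delta=\epsilon/(2(d-1))$. Choose the constant $K$ so large that the Fact applies with $\Delta=r-1$ and
$$36\,(12d^2K)^{d-1-\epsilon}\le(r-1)^{1-\delta}.\tag{4}$$
This is possible because the right side grows as $K^{d-1-\epsilon/2}$.

Given $G$, build $\mathcal I$ with $H=\lceil\log\log N\rceil$. This takes quasi-polynomial time. We have $\log N\le2^H$, and $CH\le2^H$ for large $N$. So (2) gives $\log(n+m)\le(12d^2K)^H$.

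Run the supposed approximation algorithm to obtain a list $L$, and put $\mu=|\mathrm{Happy}(L)|/(D|X|)$. By Lemma 5, with probability at least $0.99$,
$$\frac{\beta^H}{2\,(12d^2K)^{H(d-1-\epsilon)}}\le\mu\le2(9\beta)^H .$$
Taking $H$-th roots and using (4), we obtain
$$\frac{\mathrm{is}(G)}{\Delta^{1-\delta}}\le\frac{N\mu^{1/H}}{18}\le\mathrm{is}(G).$$
This solves the task in the Fact in randomized quasi-polynomial time. □

## 4 Algorithms for the $d$-MAXDL Problem

A random ordering is not enough, even with one field. For $i\in[n]$, place an instance with annotation $i$ at position $i$, and let rule $i$ cover $[1,i]$ and predict $i$. Then $\mathrm{OPT}=n$, while a random ordering makes only $\sum_i1/i$ instances happy on average. We first solve the one-field case exactly, and then reduce the general case to it.

### 4.1 One Field

**Theorem 2** *The 1-MAXDL problem can be solved exactly in polynomial time.*

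*Proof:* Number the distinct instance values in increasing order. View each rule as an interval of these positions, and set aside rules that cover nothing. For an interval $J$, let $g(J)$ be the largest number of happy instances under a partial list whose rules all lie in $J$. If $J$ contains no rule, then $g(J)=0$. Otherwise, we claim that
$$g(J)=\max_{R\subseteq J}\ \max_{J_1,\dots,J_k}\Big(\sum_ig(J_i)+\big|\{t\in\mathtt{Inst}^+_R: t\notin J_1\cup\dots\cup J_k\}\big|\Big).\tag{5}$$
The inner maximum is over families, possibly empty, of pairwise disjoint proper subintervals of $J$.

To achieve the right side, concatenate optimal partial lists for the $J_i$ and append $R$. If $R$ has already been used, then it lies in some $J_i$. In that case the last term is zero and $R$ can be omitted.

Conversely, suppose $g(J)>0$. Take an optimal partial list for $J$ in which every rule fires on some instance. Let $R$ be its last rule, and let the $J_i$ be the maximal runs of positions covered by the earlier rules. These are proper subintervals, because $R$ fires somewhere. Each earlier rule lies in one run. So the earlier rules make at most $\sum_ig(J_i)$ instances happy, and $R$ contributes the last term. This proves (5).

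For fixed $J$ and $R$, the inner maximum is a weighted interval scheduling problem. The weight of a subinterval $J'$ is $g(J')$ minus the number of instances of $\mathtt{Inst}^+_R$ in $J'$. We can therefore compute all values, and the corresponding lists, in order of increasing length. □

### 4.2 Several Fields

**Theorem 3** *For every fixed $d$, the $d$-MAXDL problem has a deterministic polynomial-time approximation with factor $(2\lceil\log(2n+2)\rceil)^{d-1}$.*

*Proof:* Set aside rules that cover nothing. In each field $j\ge2$, the rules cut the sorted instance values into at most $2n+1$ runs. Number these from 1, inside $\{0,\dots,2^b-1\}$ with $b=\lceil\log(2n+2)\rceil$.

Repeated halving of this range gives the *dyadic intervals*. The *type* of a proper dyadic interval records its length and whether it is a left or a right half. There are $2b$ types. Order the intervals of a left type from left to right, and those of a right type from right to left. Denote these orders by $\preceq$.

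The maximal dyadic subintervals of a rule's interval $I$ partition $I$. Call them its *pieces*. They are proper, since $0\notin I$. They also have the following property.

> (∗) If $Q$ is a piece of $I$, and $Q'$ has the same type as $Q$ and meets $I$, then $Q'\preceq Q$.

Indeed, suppose $Q$ is a left half. By maximality, its sibling is not contained in $I$. So $I$ ends before the next left half of that length begins. The other case is symmetric. In particular, $I$ has at most one piece of each type.

A *cell* is a tuple $\mathbf Q=(Q_2,\dots,Q_d)$ of proper dyadic intervals, and its type is the tuple of their types. Define
$$\mathcal R_{\mathbf Q}=\{R: Q_j\text{ is a piece of the }j\text{-th interval of }R\text{ for all }j\ge2\},$$
$$\mathcal T_{\mathbf Q}=\{t:t_j\in Q_j\text{ for all }j\ge2\}.$$
Whether a rule of $\mathcal R_{\mathbf Q}$ covers an instance of $\mathcal T_{\mathbf Q}$ depends only on field 1. So Theorem 2 finds an optimal list $L_{\mathbf Q}$ for this subproblem. Call its value $\mathrm{OPT}_{\mathbf Q}$. The algorithm is shown in Figure 1.

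> **for** each of the $(2b)^{d-1}$ cell types **do**
> &emsp;compute $L_{\mathbf Q}$ for every cell of this type with $\mathcal R_{\mathbf Q}\ne\emptyset$
> &emsp;concatenate these lists in lexicographic order of the cells, using $\preceq$ in each field
> &emsp;append the unused rules
> **end for**
> output the best list found

*Figure 1: The approximation algorithm for $d$-MAXDL*

Fix a type. The sets $\mathcal R_{\mathbf Q}$ of this type are pairwise disjoint, and so are the sets $\mathcal T_{\mathbf Q}$. If a rule of $\mathcal R_{\mathbf Q}$ covers an instance of $\mathcal T_{\mathbf Q'}$, then (∗) gives $Q'_j\preceq Q_j$ for all $j\ge2$. So no rule of an earlier cell covers an instance of a later cell. The list for this type therefore makes at least $\sum_{\mathbf Q}\mathrm{OPT}_{\mathbf Q}$ instances happy, where the sum is over cells of this type.

Now let $L^*$ be optimal. Let $t$ be happy under $L^*$, and let $R$ fire on it. Exactly one cell satisfies both $R\in\mathcal R_{\mathbf Q}$ and $t\in\mathcal T_{\mathbf Q}$. The instance stays happy when $L^*$ is restricted to $\mathcal R_{\mathbf Q}$. Hence the sum of $\mathrm{OPT}_{\mathbf Q}$ over cells of all types is at least OPT. Some type contributes at least $\mathrm{OPT}/(2b)^{d-1}$. □

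## 5 Conclusions

We studied the ordering of known rules that test $d$ fields by prefixes or ranges. One field can be handled exactly, and each further field costs a factor of $O(\log n)$. For fixed $d\ge2$ and unrestricted annotations, the exponent $d-1$ cannot be lowered unless NP has randomized quasi-polynomial-time algorithms. It remains open to derandomize the reduction and to determine the lower-order factors in the threshold.

## A Approximation Ratios for Rules with Bounded Windows

Hand-written patterns often read only a few words. Say that a prefix rule has *window* $w$ if each of its prefixes has at most $w$ tokens. The vocabulary is part of the input. The same exponent appears here, and the lower bound needs a weaker assumption.

**Theorem 4** *Fix $d\ge2$. For prefix rules with window $w$, the $d$-MAXDL problem has a polynomial-time $(w+1)^{d-1}$-approximation. For every $0<\epsilon<1$ and every sufficiently large constant $w$, it has no polynomial-time $w^{d-1-\epsilon}$-approximation, unless* NP $\subseteq$ BPP.

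*Proof:* Group the rules by the lengths of their prefixes in fields $2,\dots,d$. There are at most $(w+1)^{d-1}$ groups. Within a group, rules with different prefixes in these fields cover disjoint sets of instances. Rules with equal prefixes in these fields form a one-field problem. So Theorem 2 solves each group exactly. Restricting an optimal list to a group keeps happy all instances made happy by rules of that group. The best group therefore achieves at least $\mathrm{OPT}/(w+1)^{d-1}$.

For the lower bound, use the construction of §3.2 with $H=1$ and $K=\lfloor w/d\rfloor$. Each field has $dK\le w$ tokens, and the input has polynomial size by (2). By Lemma 5, with probability at least $0.99$, the quantity $\mathrm{OPT}/(D|X|)$ lies between $\beta/2$ and $18\beta$. A $w^{d-1-\epsilon}$-approximation would then estimate $\mathrm{is}(G)$ within a factor of $36w^{d-1-\epsilon}$. For $\delta=\epsilon/(2(d-1))$ and large $w$, this is at most $(r-1)^{1-\delta}$. The Fact then gives NP $\subseteq$ BPP. □
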